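\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\bigl|\!\bigl|\!\bigl|#1\bigr|\!\bigr|\!\bigr|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Optimal bounds for injective norms\\ of sub-Gaussian random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Tomioka and Suzuki bounded the spectral norm of a random
$n_1\times\cdots\times n_K$ tensor by $O(\sqrt{(\sum_k n_k)\log K})$, assuming
only that its inner product with each unit rank one tensor is sub-Gaussian.
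Under the same assumption we compute the worst-case tail of the spectral norm
exactly, for all dimensions and all thresholds. We then replace the $K$ spheres
by arbitrary sets and show that the resulting injective norm is at most a
universal constant times that of a standard Gaussian tensor. The constant does
not depend on the order $K$. Finally, we determine the Gaussian norm from $K$
one-mode quantities, up to universal constants and an additive $\sqrt{\log K}$,
which extends Chevet's inequality to all orders. Among $\ell_p$ balls, the
factor $\log K$ occurs only for $p=2$.
\end{abstract}

\section{Notation and the optimal spectral norm bound}
Consider a tensor $\tX\in\RR^{n_1\times\cdots\times n_K}$ with all $n_k\geq2$.
For a tuple $u=(u_1,\ldots,u_K)$ with $u_k\in\RR^{n_k}$, write
$u^\circ=u_1\circ\cdots\circ u_K$ for the outer product and
$\tX(u)=\ip{\tX}{u^\circ}$. Euclidean and Frobenius norms are denoted by
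$|\cdot|$. We call $u$ a unit tuple if every $|u_k|=1$. The spectral norm
$\norm{\tX}$ is the maximum of $|\tX(u)|$ over unit tuples. Put
\[
 N=\sum_k n_k,\qquad d_k=n_k-1,\qquad D=\sum_k d_k,\qquad
 h=\sum_k\frac{d_k}{D}\log\frac{D}{d_k}\leq\log K .
\]
The letters $c,C$ denote positive universal constants that may change from line
to line. In particular, they never depend on $K$.

Our only assumption on a random tensor is
\begin{align}
\label{eq:A}
 P(|\tX(u)|\geq t)\leq 2e^{-t^2/(2\sigma^2)}
 \qquad\text{for all unit tuples $u$ and all $t>0$.}
\end{align}
The entries may be dependent. Theorem 1 of \citet{TS} states that, under
\eqref{eq:A}, with probability at least $1-\delta$,
\begin{align}
\label{eq:TS}
 \norm{\tX}^2\leq 8\sigma^2\Bigl(N\log\frac{2K}{\log(3/2)}+\log\frac2\delta\Bigr).
\end{align}
Theorem~\ref{thm:exact} below gives the exact form of this bound.
Theorems~\ref{thm:comparison} and~\ref{thm:chevet} extend it to every injective
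norm.

Let $V=(V_1,\ldots,V_K)$ have independent components, with $V_k$ uniform on the
unit sphere of $\RR^{n_k}$. Let $V_{k1}$ be the first coordinate of $V_k$, and
define
\[
 F(s)=P\bigl(|V_{11}V_{21}\cdots V_{K1}|\geq s\bigr).
\]

\begin{lemma}
\label{lem:domination}
For every deterministic tensor $\tX$ and $0<s<1$,
\[
 P\bigl(|\tX(V)|\geq s\norm{\tX}\bigr)\geq F(s).
\]
\end{lemma}
\begin{proof}
Let $u$ attain $\norm{\tX}$. Take independent copies $\xi_k$ of $|V_{k1}|$,
independent of $V$, and set
\[
 Y_k=\xi_1\cdots\xi_k\,|\tX(u_1,\ldots,u_k,V_{k+1},\ldots,V_K)| .
\]
Condition on $\xi_1,\ldots,\xi_{k-1},V_{k+1},\ldots,V_K$, which fixes the vector
$x=\tX(u_1,\ldots,u_{k-1},\cdot,V_{k+1},\ldots,V_K)$. Then $|\ip{x}{V_k}|$ has
the law of $|x|\xi_k$, and $|x|\xi_k\geq|\ip{x}{u_k}|\xi_k$. Hence $Y_{k-1}$
stochastically dominates $Y_k$. It remains to note that $Y_0=|\tX(V)|$ and
$Y_K=\xi_1\cdots\xi_K\norm{\tX}$.
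\end{proof}

\begin{theorem}
\label{thm:exact}
Let $\psi:(0,\infty)\to[0,\infty)$ and $t>0$. Among all random tensors with
$P(|\tX(u)|\geq x)\leq\psi(x)$ for all unit tuples $u$ and all $x>0$,
\[
 \max_{\tX}P\bigl(\norm{\tX}\geq t\bigr)
 =\min\Bigl\{1,\ \inf_{0<s<1}\frac{\psi(st)}{F(s)}\Bigr\}.
\]
In particular, $\psi(x)=2e^{-x^2/(2\sigma^2)}$ gives the best possible tail
bound under \eqref{eq:A}.
\end{theorem}
\begin{proof}
Take $V$ independent of $\tX$. Conditioning first on $\tX$ and then on $V$ gives
\[
 P\bigl(\norm{\tX}\geq t\bigr)F(s)\leq P(|\tX(V)|\geq st)\leq\psi(st).
\]
Conversely, let $\alpha$ be the claimed maximum. Let $\tX=t\xi V^\circ$, where
$\xi$ is an independent Bernoulli variable with mean $\alpha$. Then
$P(\norm{\tX}\geq t)=\alpha$. For a unit tuple $u$, the probability
$P(|\tX(u)|\geq st)$ equals $\alpha F(s)\leq\psi(st)$ if $0<s<1$, and vanishes
if $s\geq1$.
\end{proof}

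\begin{corollary}
\label{cor:explicit}
Let $0<\delta<1$ and $L=Dh+\log(\pi(D+1))+2\log(2/\delta)$. Under \eqref{eq:A},
with probability at least $1-\delta$,
\begin{align}
\label{eq:explicit}
 \norm{\tX}^2\leq\sigma^2\bigl(L+D\log(1+L/D)+2D\bigr).
\end{align}
Conversely, there is a random tensor satisfying \eqref{eq:A} for which, almost
surely, $\norm{\tX}^2\geq\sigma^2D$, and $\norm{\tX}^2\geq\sigma^2Dh$ if
$h\geq8$.
\end{corollary}
\begin{proof}
Take $\sigma=1$. Stirling's bounds give, for integers $d\geq1$,
\begin{align}
\label{eq:stirling}
 \frac{\Gamma(\frac{d+1}2)}{\sqrt\pi}\geq\Bigl(\frac d{2e}\Bigr)^{d/2},
 \qquad
 \Gamma\Bigl(\frac d2+1\Bigr)\leq\sqrt{\pi(d+1)}\Bigl(\frac d{2e}\Bigr)^{d/2}.
\end{align}
The variable $x_k=1-V_{k1}^2$ has the $\mathrm{Beta}(d_k/2,1/2)$ law, and
$\prod_k(1-x_k)\geq1-\sum_kx_k$. Drop the factor $(1-x)^{-1/2}$ from each
density and use Dirichlet's integral. For $0<\epsilon<1$ we get
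\[
 F(\sqrt{1-\epsilon})\geq P\Bigl(\sum_kx_k\leq\epsilon\Bigr)
 \geq\frac{\epsilon^{D/2}}{\Gamma(D/2+1)}\prod_k\frac{\Gamma(n_k/2)}{\sqrt\pi}
 \geq\frac{\epsilon^{D/2}e^{-Dh/2}}{\sqrt{\pi(D+1)}} .
\]
By Theorem~\ref{thm:exact}, $P(\norm{\tX}\geq t)\leq\delta$ whenever
$(1-\epsilon)t^2\geq L+D\log(1/\epsilon)$. The choice $\epsilon=D/(D+L)$ and the
inequality $\log(1+L/D)\leq L/D$ give \eqref{eq:explicit}.

For the converse, let $a_m$ be the geometric mean of $x\prod_k(1+d_k/x)$ over
$x\in O_m=\{1,3,\ldots,2m-1\}$. Put $\tX=RV^\circ$ with $R^2=\inf_{m\geq1}a_m$.
Since $\EE V_{k1}^{2m}=\prod_{x\in O_m}x/(x+d_k)$, we have
$\EE\tX(u)^{2m}\leq(2m-1)!!$ for unit tuples $u$. Odd moments vanish, so
$\EE e^{t\tX(u)}\leq e^{t^2/2}$ and \eqref{eq:A} holds.

Write $x\prod_k(1+d_k/x)=(x+D)f(x)$. Then $f\geq1$, so $R^2\geq D$. Also $f$ is
nonincreasing, because $\sum_kd_k/(x+d_k)\geq D/(x+D)$. Next,
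\[
 1+\frac dx\geq\Bigl(1+\frac2{d+x-1}\Bigr)^{d/2}.
\]
This is Bernoulli's inequality for $d=1$, and follows from
$\log(1+y)\geq2y/(2+y)$ for $d\geq2$. Over $O_m$ the right-hand side telescopes
to $(1+2m/d)^{d/2}$. Moreover $(2m-1)!!\geq(2m/e)^m$ by \eqref{eq:stirling}.
Thus, for $m\geq m_0=\lceil D/2\rceil$,
\[
 a_m\geq 2m\,e^{Dh/(2m)-1}\geq Dh .
\]
For $m<m_0$, use the monotonicity of $f$ and $D\leq x+D\leq2D$ on $O_{m_0}$.
This gives $a_m\geq a_{m_0}/2\geq De^{h/2-1}/2$, which is at least $Dh$ when
$h\geq8$.
\end{proof}

The right-hand side of \eqref{eq:explicit} is always at most half that of
\eqref{eq:TS}. For fixed $\delta$ the optimal bound on $\norm{\tX}^2$ has order
$\sigma^2D(1+h)$, and it is $(1+o(1))\sigma^2Dh$ as $h\to\infty$. So the
constant $8$ becomes $1$, and $\log K$ becomes the entropy $h$.

The closest earlier result is the moment inequality of
\citet[Theorem 2.1(a)]{DM26}; see also \citet{Barvinok}.
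Lemma~\ref{lem:domination} strengthens it from moments to distributions by the
same induction over modes. What Theorem~\ref{thm:exact} adds is exactness: no
method can give a smaller bound from \eqref{eq:A}. Stronger assumptions allow
more. See \citet{DM24} and \citet{BS} for i.i.d.\ Gaussian entries, and
\citet{Boe}, \citet{DW} and \citet{LL} for other models with independent
entries.

\section{Arbitrary injective norms}
For compact sets $T_k\subset\RR^{n_k}$ and $T=T_1\times\cdots\times T_K$, define
\[
 \norm{\tX}_T=\max_{u\in T}|\tX(u)|,\qquad
 \|x\|_{T_k}=\max_{v\in T_k}|\ip xv| .
\]
Without loss of generality $T_k=-T_k$, and by scaling we assume throughout that
$\max_{v\in T_k}|v|=1$. Let $\tG$ have independent $N(0,1)$ entries, and put
\[
 w=\EE\norm{\tG}_T\geq\sqrt{2/\pi}.
\]
The letters $g,g_k$ denote standard Gaussian vectors.

Rotation invariance is no longer available. Instead we split $T$ into cells, and
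write each tuple in a cell as the mean of a random tuple with independent
components, small variance and small relative entropy. For $0<r\leq1/2$ and a
unit tuple $\theta$, the cell is
\[
 \cC(r,\theta)=\bigl\{u\in T:\ r\leq|u^\circ|\leq2r,\ \
 \ip{u^\circ}{\theta^\circ}\geq r/2,\ \ \ip{u_k}{\theta_k}>0\text{ for all }k\bigr\}.
\]

\begin{lemma}
\label{lem:cells}
There is a set $\cN_r$ of unit tuples, with $\log\#\cN_r\leq Cw^2/r^2$, that has
the following property. Every $u\in T$ with $r\leq|u^\circ|\leq2r$ lies in
$\cC(r,\theta)$ for some $\theta\in\cN_r$, after the signs of some of the $u_k$
are changed.
\end{lemma}
\begin{proof}
Among the tuples $(u_k/|u_k|)_k$ with $u\in T$ and $|u^\circ|\geq r$, choose a
maximal family $\cN_r$ whose outer products have pairwise inner products less
than $1/2$ in absolute value. Maximality gives the covering property. The outer
products are $1$-separated and
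$\max_{\theta\in\cN_r}\tG(\theta)\leq\norm{\tG}_T/r$, so Sudakov's minoration
bounds the cardinality.
\end{proof}

\begin{lemma}
\label{lem:local}
Let $\theta$ be a unit tuple with all $\beta_k=\|\theta_k\|_{T_k}$ positive. Put
$B=\prod_k\beta_k$ and $s=B/(5w)$, and let $g_k^\perp$ be a standard Gaussian
vector in $\theta_k^\perp$. Then the numbers
\[
 \ell_k=\beta_k^{-1}\EE\|\theta_k+sg_k^\perp\|_{T_k}-1
\]
are nonnegative, and $\sum_k\ell_k\leq1/2$.
\end{lemma}
\begin{proof}
Nonnegativity is Jensen's inequality. Realize $g_k^\perp$ as the projection onto
$\theta_k^\perp$ of the fiber
$\tG(\theta_1,\ldots,\theta_{k-1},\cdot,\theta_{k+1},\ldots,\theta_K)$. In
orthonormal bases that start with the $\theta_k$, these vectors consist of
disjoint sets of entries of $\tG$. Let $U_k\in\mathrm{conv}(T_k)$ be a function
of $g_k^\perp$ alone. Averaging over the remaining entries gives
\begin{align}
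\label{eq:fiber}
 w\geq\EE\tG(U)=\sum_k\EE\ip{g_k^\perp}{U_k}\prod_{l\neq k}\EE\ip{\theta_l}{U_l}.
\end{align}
Let $U_k^*$ be a measurable maximizer of $\ip{\theta_k+sg_k^\perp}{\cdot}$ on
$T_k$, and let $c_k\in T_k$ satisfy $\ip{c_k}{\theta_k}=\beta_k$. Set
\[
 x_k=s\,\EE\ip{g_k^\perp}{U_k^*}/\beta_k,\qquad
 y_k=1-\EE\ip{\theta_k}{U_k^*}/\beta_k .
\]
Then $\ell_k=x_k-y_k$ and $0\leq y_k\leq x_k$. Suppose that $\sum_kx_k>1/2$.
Choose $\tau\in(0,1)$ with $\tau\sum_kx_k=1/2$, and apply \eqref{eq:fiber} to
$U_k=(1-\tau)c_k+\tau U_k^*$. We obtain
\[
 w\geq\frac Bs\sum_k\tau x_k\prod_{l\neq k}(1-\tau y_l)\geq\frac B{4s}=\frac{5w}4,
\]
a contradiction. Hence $\sum_k\ell_k\leq\sum_kx_k\leq1/2$.
\end{proof}

The next lemma will be applied to each mode and the results summed, so its
bounds must contain no additive constant. We use the convex hull form of the
majorizing measure theorem \citep[Section 2.11]{Tal}: if $S\subset\RR^n$ is
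finite and $0\in S$, then there are finitely many vectors $y_1,y_2,\ldots$ with
\begin{align}
\label{eq:hull}
 S\subset\mathrm{conv}\{0,y_1,y_2,\ldots\},\qquad
 |y_j|\sqrt{\log(j+1)}\leq C\,\EE\max_{v\in S}\ip gv .
\end{align}

\begin{lemma}
\label{lem:code}
Let $S\subset\RR^n$ be finite, $m:S\to[0,\infty)$ and $\ell>0$. Assume that
$\EE\max_{v\in S}(\ip gv-m(v))_+\leq\ell$. For every $\kappa>0$ there are
probability measures $\mu$ and $(\rho_v)_{v\in S}$ on $\RR^n$ such that $\rho_v$
has mean $v$ and
\[
 \int|z-v|^2d\rho_v(z)\leq\frac{C(m(v)+\ell)}{\kappa},\qquad
 \KL(\rho_v\|\mu)\leq8\kappa(m(v)+\ell).
\]
\end{lemma}
\begin{proof}
For $i\geq0$ let
\[
 S_i=\{0\}\cup\bigl\{v/(2^{i+1}\ell):\ v\in S,\ 2^i\ell\leq m(v)+\ell<2^{i+1}\ell\bigr\}.
\]
Only finitely many $i$ are needed, and
$\EE\max_{v\in S_i}(\ip gv-1)_+\leq2^{-i-1}$. Place $2^i$ copies of $S_i$ in
mutually orthogonal copies of $\RR^n$. The expected Gaussian maximum over their
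union is at most $1+2^i2^{-i-1}\leq2$. So \eqref{eq:hull} applies to this union
with $|y_j|^2\leq C_0/(2\log(j+1))\leq C_0$, where $C_0$ is universal.

Let $\phi(x)=e^{-C_0/x}$ and $\phi(0)=0$. The ratio $\phi(x)/x$ increases on
$(0,C_0]$, so $\phi$ is superadditive there. If $y_j^{(a)}$ is the component of
$y_j$ in copy $a$, then
\[
 \sum_{a=1}^{2^i}\sum_j\phi(|y_j^{(a)}|^2)\leq\sum_j\phi(|y_j|^2)
 \leq\sum_{j\geq1}(j+1)^{-2}\leq1 .
\]
Choose a copy whose inner sum is at most $2^{-i}$, project onto it, and discard
zero vectors. We obtain $z_{ij}\in\RR^n$ and $p_{ij}=\phi(|z_{ij}|^2)\leq1/4$
such that
\[
 S_i\subset\mathrm{conv}\{0,z_{i1},z_{i2},\ldots\},\qquad\sum_jp_{ij}\leq2^{-i}.
\]
Put $L_{ij}=\log(1/p_{ij})=C_0/|z_{ij}|^2\geq1$.

All our measures are laws of $Z=\kappa^{-1}\sum_{i,j}\xi_{ij}L_{ij}z_{ij}$, where
the $\xi_{ij}$ are independent Poisson variables. For $\mu$ their means are
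$\kappa\ell p_{ij}$, which sum to at most $2\kappa\ell$. For $v$ belonging to
level $i$, write $v=2^{i+1}\ell\sum_j\alpha_jz_{ij}$ with $\alpha_j\geq0$ and
$\sum_j\alpha_j\leq1$. Define $\rho_v$ by the means
$\nu_j=2^{i+1}\kappa\ell\alpha_j/L_{ij}$ on level $i$, and zero on the other
levels. Then $\EE Z=v$ and
\[
 \EE|Z-v|^2=\kappa^{-2}\sum_j\nu_jL_{ij}^2|z_{ij}|^2\leq C_02^{i+1}\ell/\kappa .
\]
The relative entropy of $\mathrm{Poisson}(a)$ with respect to
$\mathrm{Poisson}(b)$ is $a\log(a/b)-a+b$. Since
$\nu_j/(\kappa\ell p_{ij})\leq2^{i+1}/p_{ij}\leq p_{ij}^{-3}$, the data
processing inequality gives
\[
 \KL(\rho_v\|\mu)\leq3\sum_j\nu_jL_{ij}+2\kappa\ell\leq(6\cdot2^i+2)\kappa\ell .
\]
Both claims follow from $2^i\ell\leq m(v)+\ell$.
\end{proof}

\begin{lemma}
\label{lem:pac}
Assume \eqref{eq:A} with $\sigma=1$, and fix probability measures $\mu_k$ on
$\RR^{n_k}$. With probability at least $1-\delta$, the following holds
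simultaneously for all probability measures $\rho_k$ on $\RR^{n_k}$ with finite
second moments. If $\bar z_k$ is the mean of $\rho_k$, then
\[
 \tX(\bar z)^2\leq4\Bigl(\sum_k\KL(\rho_k\|\mu_k)+\log\frac3\delta\Bigr)
 \prod_k\int|z|^2d\rho_k(z).
\]
\end{lemma}
\begin{proof}
Let $\mu$ and $\rho$ be the product measures. Put $Y(z)=\tX(z)/|z^\circ|$, with
$0/0=0$. Integrating \eqref{eq:A} gives $\EE e^{Y(z)^2/4}\leq3$. By Markov's
inequality, $\int e^{Y^2/4}d\mu\leq3/\delta$ with probability at least
$1-\delta$. On this event the Donsker--Varadhan inequality gives
$\int Y^2d\rho\leq4(\KL(\rho\|\mu)+\log(3/\delta))$ for every $\rho$. By
multilinearity, $\tX(\bar z)=\int Y(z)|z^\circ|\,d\rho(z)$. Now apply the
Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}
\label{thm:comparison}
There is a universal constant $C$ such that, for every order $K$, all sets
$T_1,\ldots,T_K$ as above, every $0<\delta<1$ and every random tensor satisfying
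\eqref{eq:A},
\[
 \norm{\tX}_T\leq C\sigma\Bigl(\EE\norm{\tG}_T+\sqrt{\log(2/\delta)}\Bigr)
\]
with probability at least $1-\delta$. In particular,
$\EE\norm{\tX}_T\leq C\sigma\,\EE\norm{\tG}_T$.
\end{theorem}
\begin{proof}
Take $\sigma=1$. By monotone approximation we may assume that the $T_k$ are
finite. Fix $r\in\{1/2,1/4,\ldots\}$ and $\theta\in\cN_r$ with $\cC(r,\theta)$
nonempty. We use the notation of Lemma~\ref{lem:local}. Choose $c_k\in T_k$ with
$\ip{c_k}{\theta_k}=\beta_k$, and put $a_k=c_k/\beta_k$. Then
$a_k-\theta_k\perp\theta_k$, so
\[
 \sum_k|a_k-\theta_k|^2\leq\prod_k(1+|a_k-\theta_k|^2)=\prod_k|a_k|^2\leq B^{-2}.
\]
Define $\ell_k'=\ell_k+s^2|a_k-\theta_k|^2/4+1/(4K)>0$. By Lemma~\ref{lem:local},
\begin{align}
\label{eq:sumell}
 \sum_k\ell_k'\leq\frac12+\frac1{100w^2}+\frac14\leq1 .
\end{align}

For $u\in\cC(r,\theta)$, define the following functions of $u_k$ alone:
\begin{gather*}
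 b_k=\frac{\ip{u_k}{\theta_k}}{\beta_k}\in(0,1],\qquad
 y_k=\frac{u_k}{\beta_k}-b_ka_k\in\theta_k^\perp,\qquad
 t_k=\frac r{2Bb_k},\\
 v_k=st_ky_k,\qquad m_k=2t_k(1-b_k).
\end{gather*}
With $\lambda=10w/r$ we have $\lambda v_k=y_k/b_k$, and therefore
\begin{align}
\label{eq:chart}
 u_k=\ip{u_k}{\theta_k}\,(a_k+\lambda v_k).
\end{align}
Since $B\prod_lb_l=\ip{u^\circ}{\theta^\circ}\geq r/2$, we have
$t_k\leq\prod_{l\neq k}b_l\leq1$. Hence, by telescoping,
\begin{align}
\label{eq:summ}
 \sum_km_k\leq2\sum_k(1-b_k)\prod_{l<k}b_l\leq2 .
\end{align}

We next check the hypothesis of Lemma~\ref{lem:code} in mode $k$. Let
\[
 R_k=\beta_k^{-1}\|\theta_k+sg_k^\perp\|_{T_k}-1-s\ip{g_k^\perp}{a_k}.
\]
Testing the norm on $c_k$ shows that $R_k\geq0$, and clearly $\EE R_k=\ell_k$.
Using $(x-1)_+\leq x^2/4$, we find
\begin{align*}
 s\ip{g_k^\perp}{y_k}-2(1-b_k)
 &=\Bigl[\beta_k^{-1}\ip{\theta_k+sg_k^\perp}{u_k}-1-s\ip{g_k^\perp}{a_k}\Bigr]\\
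 &\qquad+(1-b_k)\bigl(s\ip{g_k^\perp}{a_k}-1\bigr)\\
 &\leq R_k+s^2\ip{g_k^\perp}{a_k}^2/4 .
\end{align*}
The last expression is nonnegative and does not depend on $u$. Multiplying by
$t_k\leq1$ and recalling that $v_k\perp\theta_k$, we get
\[
 \EE\max_{u\in\cC(r,\theta)}\bigl(\ip{g_k}{v_k}-m_k\bigr)_+\leq\ell_k' .
\]

Apply Lemma~\ref{lem:code} to the set of vectors $v_k$, with $\kappa=\lambda^2$.
If one vector arises with several values of $m_k$, use the smallest. Push the
resulting measures forward by $z\mapsto a_k+\lambda z$. This gives a measure
$\mu_k$ that does not depend on $u$, and for each $u$ in the cell a measure
$\rho_k$. By \eqref{eq:chart}, $\rho_k$ has mean
$\bar z_k=u_k/\ip{u_k}{\theta_k}$. Since $|\bar z_k|\geq1$,
\[
 \int|z|^2d\rho_k\leq|\bar z_k|^2e^{C(m_k+\ell_k')},\qquad
 \KL(\rho_k\|\mu_k)\leq8\lambda^2(m_k+\ell_k').
\]
Now use Lemma~\ref{lem:pac} with failure probability
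$\delta_r=r\delta/\#\cN_r$, together with \eqref{eq:sumell} and \eqref{eq:summ}.
Outside an event of probability $\delta_r$, every $u\in\cC(r,\theta)$ satisfies
\begin{align*}
 \tX(u)^2&\leq C|u^\circ|^2\bigl(\lambda^2+\log(3/\delta_r)\bigr)\\
 &\leq Cr^2\Bigl(\frac{w^2}{r^2}+\log\frac3{r\delta}\Bigr)
 \leq C\Bigl(w^2+\log\frac2\delta\Bigr).
\end{align*}
The failure probabilities over all $r$ and $\theta$ sum to at most $\delta$. By
Lemma~\ref{lem:cells}, the cells cover every $u\in T$ with $u^\circ\neq0$, up to
signs. This proves the tail bound. Integrating it gives the bound on the mean.
\end{proof}

Since $\sigma\tG$ satisfies \eqref{eq:A}, Theorem~\ref{thm:comparison} is optimal
up to $C$ for every $T$. Lemma~\ref{lem:pac} is the PAC-Bayesian argument of
\citet{CG}, which \citet{AA} applied to tensors with Gaussian measures $\rho_k$.
The sampling in Lemma~\ref{lem:code} is a Poisson version of Maurey's empirical
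method.

For independent sub-Gaussian entries, or with a constant depending on $K$,
Theorem~\ref{thm:comparison} follows from the sub-Gaussian comparison theorem of
\citet{Tal}. That theorem applies to every index set. Under \eqref{eq:A},
however, a constant independent of $K$ is impossible for general sets of rank
one tensors. To see this, take $n_k=2$, identify $u_k$ with $z_k\in\mathbb C$,
and let
\[
 \tX(u)=K^{-1/2}\,\mathrm{Re}\sum_{m=1}^K\zeta_m\,z_1\cdots z_m\bar z_{m+1}\cdots\bar z_K,
\]
where the $\zeta_m$ have independent $N(0,1)$ real and imaginary parts. For each
unit tuple, $\tX(u)$ is $N(0,1)$. At the tuples $z_1=\cdots=z_K=e^{\pi ij/K}$,
$0\leq j<\sqrt K$, these variables are independent, so their maximum has order
$\sqrt{\log K}$. The corresponding outer products lie on a curve of length at
most $\pi$, so the expected maximum of $|\tG(u)|$ over them is at most $1+\pi$.
Thus the product structure of $T$ is essential.

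It remains to compute $w$. We use the Wills functional of a bounded set
$A\subset\RR^n$,
\[
 W(A)=\EE\exp\sup_{a\in A}\bigl(\ip ga-|a|^2/2\bigr)
 =(2\pi)^{-n/2}\int e^{-\mathrm{dist}(x,A)^2/2}\,dx .
\]
It is monotone, invariant under isometries, subadditive over unions and
multiplicative over Cartesian products. We need two further facts. First, if
$A'$ is the image of $A$ under a $1$-Lipschitz map, then $W(A')\leq W(A)$
\citep[Theorem 4.1]{Mou}. Second, for every bounded function $m$ on $A$,
\begin{align}
\label{eq:vitale}
 \log\EE\exp\sup_{a\in A}\bigl(\ip ga-|a|^2/2+m(a)\bigr)
 \leq\EE\sup_{a\in A}\bigl(\ip ga+m(a)\bigr).
\end{align}
For $m=0$ see \citet{Vit}. In general, apply the inequality
$\log\EE e^{Qf(g)}\leq\EE f(g)$ of \citet{BG}, where
$Qf(x)=\inf_y\{f(y)+|x-y|^2/2\}$, to $f(x)=\sup_a(\ip xa+m(a))$.

\begin{theorem}
\label{thm:chevet}
Let $\Lambda_k(\lambda)=\log\EE\cosh(\lambda\|g_k\|_{T_k})-\lambda^2/2$ and
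\[
 \Psi=\inf_{\lambda\geq2\sqrt{\log(2K)}}
 \Bigl\{\lambda+\frac1\lambda\sum_{k=1}^K\Lambda_k(\lambda)\Bigr\}.
\]
Then $c\Psi\leq\EE\norm{\tG}_T+\sqrt{\log(2K)}\leq C\Psi$. Consequently, under
\eqref{eq:A}, $\norm{\tX}_T\leq C\sigma(\Psi+\sqrt{\log(2/\delta)})$ with
probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Regard tuples as vectors in $\RR^N$, and let $\eta(u)=\sum_k(1-|u_k|^2)$. For
subsets $S_k\subset T_k$,
\begin{align}
\label{eq:product}
 \prod_k\EE\sup_{v\in S_k}e^{\lambda\ip{g_k}v-\lambda^2/2}
 =\EE\sup_{u\in\prod_kS_k}e^{\lambda\ip gu-\lambda^2|u|^2/2-\lambda^2\eta(u)/2}.
\end{align}

\emph{Upper bound.} Fix $\lambda\geq2\sqrt{\log(2K)}$ and write
$\Lambda_k=\Lambda_k(\lambda)$. Choose a unit vector $e_k\in T_k$, and let
$S_k=\{v\in T_k:\ip v{e_k}\geq0\}$. We first estimate one factor of
\eqref{eq:product}, dropping the index $k$ and writing $\|\cdot\|$ for
$\|\cdot\|_{T_k}$.

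Decompose $g=\gamma e_k+g^\perp$ orthogonally, and let $H(g)=\max_{v\in S}\ip gv$.
The larger of $H(g)$ and $H(-g)$ is $\|g\|$. The smaller is at most
$\|g^\perp\|$, as one sees by choosing the sign with $\pm\gamma\leq0$. By
symmetry,
\[
 \EE e^{\lambda H(g)}\leq\EE\cosh(\lambda\|g\|)+\EE\cosh(\lambda\|g^\perp\|).
\]
We have $\|g\|\geq|\gamma|$, so $\Lambda\geq0$. Restrict to the event
$|\gamma|\leq1$, and apply Jensen's inequality to the sign of $\gamma$:
\begin{align*}
 (e^\Lambda-1)e^{\lambda^2/2}
 &=\EE\bigl[\cosh(\lambda\|g\|)-\cosh(\lambda\gamma)\bigr]\\
 &\geq P(|\gamma|\leq1)\bigl(\EE\cosh(\lambda\|g^\perp\|)-\cosh\lambda\bigr).
\end{align*}
Since $P(|\gamma|\leq1)\geq1/2$ and
$e^{\lambda-\lambda^2/2}\leq e^{1-\lambda^2/4}\leq2/K$, we conclude that
\[
 \EE e^{\lambda H(g)-\lambda^2/2}\leq1+3(e^\Lambda-1)+2/K\leq e^{3\Lambda+2/K}.
\]
For $j\geq0$ let $A_j=\{u\in\prod_kS_k:j\leq\eta(u)<j+1\}$, ignoring empty sets.
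By \eqref{eq:product},
\[
 \log W(\lambda A_j)\leq3\sum_k\Lambda_k+2+(j+1)\lambda^2/2 .
\]

Put $\epsilon_j=e^{-(j-1)/2}$. On $A_j$ we have
$|u^\circ|\leq\prod_{l\neq k}|u_l|\leq\epsilon_j$ for every $k$. For
$u,v\in A_j$, telescoping the difference
$\prod_k|u_k||v_k|-\prod_k\ip{u_k}{v_k}$ gives
\begin{align*}
 |u^\circ-v^\circ|^2
 &\leq(|u^\circ|-|v^\circ|)^2
 +2\sum_k\bigl(|u_k||v_k|-\ip{u_k}{v_k}\bigr)\prod_{l\neq k}|u_l||v_l|\\
 &\leq(|u^\circ|-|v^\circ|)^2+\epsilon_j^2|u-v|^2 .
\end{align*}
Thus $A_j'=\{\lambda u^\circ/\epsilon_j:u\in A_j\}$ is a $1$-Lipschitz image of
a subset of $\lambda A_j\times[0,\lambda]$. By Jensen's inequality and
$\log W([0,\lambda])\leq\lambda$,
\[
 \frac\lambda{\epsilon_j}\EE\sup_{u\in A_j}\tG(u)-\frac{\lambda^2}2
 \leq\log W(A_j')\leq\log W(\lambda A_j)+\lambda .
\]
Also $\EE\sup_{A_j}|\tG|\leq2\,\EE\sup_{A_j}\tG+\epsilon_j$. The sets $A_j$ cover
$T$ up to signs, and $\sum_j(j+1)\epsilon_j<\infty$. Summing over $j$ gives
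$w\leq C(\lambda+\lambda^{-1}\sum_k\Lambda_k)$, which proves the upper bound.

\emph{Lower bound.} Let $w'=w+\sqrt{\log(2K)}$ and $\lambda=Mw'$, where $M\geq2$
is a universal constant chosen below. For an interval $J\subset\{1,\ldots,K\}$
define
\[
 P_J=\Bigl\{u\in\prod_{k\in J}T_k:\ \sum_{k\in J}(1-|u_k|^2)\leq1/2\Bigr\}.
\]
We claim that
\begin{align}
\label{eq:PJ}
 W(\lambda P_J)\leq2^{\#J}e^{C\lambda w'}.
\end{align}
The expected Gaussian norm for the modes in $J$ is at most $w$, since the other
arguments can be fixed at the $e_k$. On $P_J$ we have $|u^\circ|\geq1/2$. By
Lemma~\ref{lem:cells} for these modes, $P_J$ is covered by at most
$2^{\#J}e^{Cw^2}$ sign changes of cells $\cC(1/2,\theta)$.

In a nonempty cell, $\sum_{k\in J}(1-\ip{u_k}{\theta_k})\leq\log4$, and the
number $s$ of Lemma~\ref{lem:local} is at least $1/(20w)$. Split each $g_k$ along
$\theta_k$ and $\theta_k^\perp$. Since $\beta_k\leq1$,
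\begin{align*}
 \sum_{k\in J}\ip{g_k}{u_k-\theta_k}
 &\leq(\log4)\max_{k\in J}|\ip{g_k}{\theta_k}|\\
 &\quad+\frac1s\Bigl(\sum_{k\in J}\bigl(\|\theta_k+sg_k^\perp\|_{T_k}-\beta_k\bigr)+\log4\Bigr).
\end{align*}
By Lemma~\ref{lem:local}, the right-hand side has mean at most $Cw'$. So
\eqref{eq:vitale} gives $W(\lambda\cC(1/2,\theta))\leq e^{C\lambda w'}$, and
\eqref{eq:PJ} follows because $w^2\leq\lambda w'$. Inequality \eqref{eq:vitale}
also gives $W(\lambda T_k)\leq e^{\lambda w}$.

Given $u\in T$, add up the numbers $1-|u_k|^2$ in the order $k=1,\ldots,K$.
Whenever the running sum exceeds $1/2$, mark the current index and reset the sum
to zero. If there are $j$ marks, then $\eta(u)\geq j/2$. The unmarked indices
form at most $j+1$ intervals $J$, and on each of them $(u_k)_{k\in J}\in P_J$.
There are at most $K^j\leq e^{j\lambda w'}$ choices of the marks. Hence
\eqref{eq:product} and \eqref{eq:PJ} give
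\[
 \prod_k\EE e^{\lambda\|g_k\|_{T_k}-\lambda^2/2}
 \leq2^K\sum_{j\geq0}e^{C(j+1)\lambda w'-j\lambda^2/4}
 \leq2^{K+1}e^{C\lambda w'}
\]
once $M$ is large enough. Finally,
$\EE e^{\lambda\|g_k\|_{T_k}}\geq e^{\lambda^2/2}\geq K$, so
\[
 \EE\cosh(\lambda\|g_k\|_{T_k})\leq\tfrac12(1+1/K)\,\EE e^{\lambda\|g_k\|_{T_k}}.
\]
The factors $1/2$ cancel $2^K$. Thus $\sum_k\Lambda_k(\lambda)\leq C\lambda w'$
and $\Psi\leq Cw'$. The last assertion of the theorem follows from
Theorem~\ref{thm:comparison}.
\end{proof}

For $K=2$, the inequality of \citet{Che} determines $w$ up to constants. Its
standard extension to higher orders gives
$\max_k\EE\|g_k\|_{T_k}\leq w\leq C\sum_k\EE\|g_k\|_{T_k}$, which leaves a gap of
a factor $K$. The upper bound in Theorem~\ref{thm:chevet} is close in spirit to
the work of \citet{Sto}, whose exponential Gaussian comparisons give bounds for
general spin sets that match in the spherical case. Estimating $W$ by a covering
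number and a local width follows \citet{Mou}. We know of no earlier two-sided
estimate for general sets with constants independent of $K$.

\subsection{Implication for multilinear forms on $\ell_p$ spaces}
\begin{corollary}
\label{cor:lp}
Let $1<p\leq\infty$, and let $T_k$ be the unit ball of $\ell_p^{n_k}$ divided by
its Euclidean radius $n_k^{(1/2-1/p)_+}$. Up to constants that depend only on
$p$, both $\EE\norm{\tG}_T$ and the supremum of $\EE\norm{\tX}_T/\sigma$ under
\eqref{eq:A} have order
\[
 \begin{cases}
 N^{1-1/p}+\sqrt{\sum_k\log n_k},&1<p<2,\\
 \sqrt{D(1+h)},&p=2,\\
 \sqrt N,&2<p\leq\infty.
 \end{cases}
\]
\end{corollary}
\begin{proof}
The two quantities are comparable by Theorem~\ref{thm:comparison}, and the case
$p=2$ then follows from Corollary~\ref{cor:explicit}. In the rest of this proof,
constants may depend on $p$. Fix a mode and write $n=n_k$. If $T_k$ is a union of
$M$ orthogonal images of a set $A$, then \eqref{eq:vitale} gives, for any fixed
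vector $a$,
\begin{align}
\label{eq:pieces}
 \Lambda_k(\lambda)\leq\log M+\EE\sup_{v\in A}
 \bigl[\lambda\ip g{v-a}-\lambda^2(1-|v|^2)/2\bigr].
\end{align}

Let $1<p<2$ and $q=p/(p-1)$. Take $A=\{v\in T_k:v_1=\max_i|v_i|\}$, $M=2n$ and
$a=(1,0,\ldots,0)$. For $v\in A$ put $x=1-v_1^p$. Then $1-v_1\leq x$,
$\sum_{i\geq2}|v_i|^p\leq x$, and $|v_i|\leq2^{-1/p}$ for $i\geq2$. Therefore
\[
 1-|v|^2\geq(1-2^{1-2/p})x,\qquad
 \ip g{v-a}\leq|\ip ga|\,x+\|g\|_q\,x^{1/p}.
\]
Maximizing over $x\in[0,1]$ bounds the supremum in \eqref{eq:pieces} by
$C\ip ga^2+C\lambda^{2-q}\|g\|_q^q$. Hence
$\Lambda_k(\lambda)\leq C(\log n_k+n_k\lambda^{2-q})$. The upper bound follows
from Theorem~\ref{thm:chevet} with $\lambda=N^{1/q}+2\sqrt{\sum_k\log n_k}$.

For the lower bound, the largest entry of $\tG$ gives
$w\geq c\sqrt{\sum_k\log n_k}$. Also, apply \eqref{eq:fiber} with
$\theta_k=(1,0,\ldots,0)$ and
\[
 U_k=\Bigl(1-\frac{d_k}{2D}\Bigr)\theta_k+(2D)^{-1/p}\,\mathrm{sign}(g_k^\perp)\in T_k,
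\]
where $\mathrm{sign}(0)=0$. This gives $w\geq cD^{1/q}\geq cN^{1/q}$.

Let $2<p<\infty$. Take $A=T_k\cap[0,\infty)^n$, $M=2^n$ and
$a=(1,\ldots,1)/\sqrt n$. For $y\geq0$,
\[
 y^p-1-\tfrac p2(y^2-1)\geq c(y-1)^2,
\]
because the left-hand side divided by $(y-1)^2$ extends to a positive continuous
function that tends to infinity. Averaging over $y=\sqrt n\,v_i$ gives
$1-|v|^2\geq c|v-a|^2$ on $A$. So \eqref{eq:pieces} yields $\Lambda_k\leq Cn_k$,
and $w\leq C\sqrt N$. The sets $T_k$ decrease in $p\geq2$. Thus this bound also
holds for $p=\infty$, and it suffices to prove the lower bound for $p=\infty$.

In that case, with $\Phi$ the standard normal distribution function,
\[
 \Lambda_k(\lambda)\geq n\log\bigl(2\Phi(\lambda/\sqrt n)\bigr)-\log2 .
\]
The first term increases in $\lambda$, and in $n$ by the concavity of
$\log\Phi$. It exceeds $1$ at $n=2$, $\lambda=2\sqrt{\log2}$. Hence
$\Lambda_k(\lambda)\geq c\min\{n_k,\lambda\sqrt{n_k}\}$ for all admissible
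$\lambda$. This is at least $c\lambda n_k/\sqrt N$ when $\lambda\leq\sqrt N$, so
$\Psi\geq c\sqrt N$. Since $2K\leq N$ and $w\geq\sqrt{2/\pi}$,
Theorem~\ref{thm:chevet} gives $w\geq c\sqrt N$.
\end{proof}

For random signs, upper bounds of this kind are known as Kahane--Salem--Zygmund
inequalities; see \citet{AR}, and \citet{BGJLR} for general tensor series. The
powers of the dimension at fixed $K$ are known. Corollary~\ref{cor:lp} adds the
sharp dependence on $K$ under \eqref{eq:A}.

\subsection{Implication for noisy linear measurements}
\begin{corollary}
Let $\tX=\sum_{j=1}^M\epsilon_j\tA_j$, where $\epsilon=(\epsilon_j)$ is
independent of $(\tA_j)$.
\begin{enumerate}
\item Suppose that the $\tA_j$ are independent and
$\EE e^{t\tA_j(u)}\leq e^{t^2/2}$ for all real $t$ and all unit tuples $u$. Then
\eqref{eq:explicit} and the tail bounds of Theorems~\ref{thm:comparison}
and~\ref{thm:chevet} hold with $|\epsilon|$ in place of $\sigma$.
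\item Suppose that the $\tA_j$ are indicators of distinct entries, and that the
$\epsilon_j$ are independent with $\EE e^{t\epsilon_j}\leq e^{\sigma^2t^2/2}$ for
all real $t$. Then the same bounds hold as stated.
\end{enumerate}
\end{corollary}
\begin{proof}
We verify \eqref{eq:A} as in Corollaries 1 and 2 of \citet{TS}. In the first
case, $\EE[e^{t\tX(u)}\mid\epsilon]\leq e^{|\epsilon|^2t^2/2}$, and we apply the
bounds conditionally on $\epsilon$. In the second case,
$\sum_j\tA_j(u)^2\leq1$, so $\EE e^{t\tX(u)}\leq e^{\sigma^2t^2/2}$.
\end{proof}

\end{document}
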